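# The Query Complexity of Exact Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many gradient evaluations are needed to minimize the sharpness-aware loss, the maximum of a loss $f$ on $\mathbb R^d$ over a ball of radius $\rho$. For well-conditioned convex losses with $p$ bounded derivatives, we show that the answer is a staircase. Accuracy of order $\rho^3$ has a cost independent of $d$. For $3\le k<p$, accuracies between the orders $\rho^{k+1}$ and $\rho^k$ cost $\Theta(d^{k-1})$ queries. Below the order $\rho^p$, the cost is exponential in $d$. The lower bounds hold for all randomized algorithms with noiseless gradients. They rest on a new result for tensor PCA: at any constant signal-to-noise ratio, detecting a rank-one spike in a tensor of order $k\ge3$ and side $n$ requires $\Omega(n^k)$ linear measurements, even if they are chosen adaptively. For matrices, the power method needs only $O(n\log n)$.

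## 1 Introduction

Sharpness-aware minimization (SAM) [9] replaces a training loss $f$ by its largest value over a small ball around the current parameters. The same objective is used to design systems that tolerate implementation errors [3], and its inner maximization underlies both measurements of sharpness [13] and the search for adversarial examples [18].

In practice the inner maximization is not solved. It is replaced by one or a few gradient ascent steps, and the theory of SAM has concentrated on the resulting surrogate. This leaves open what it would cost to minimize the objective that was intended.

In this paper, we answer this question in the oracle model. Up to an additive $O(\log(1/\rho))$, the number of gradient queries needed for accuracy $\epsilon$ is as follows, where $c$ and $C$ depend only on the order of smoothness $p$.

| Accuracy | Gradient queries |
|---|---|
| $\epsilon\ge 6\rho^3$ | $O(1)$ |
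| $C\rho^{k+1}\le\epsilon\le c\rho^k$, for $3\le k<p$ | $\Theta(d^{k-1})$ |
| $\epsilon\le c\rho^p$ | $\big(\Theta(\rho^p/\epsilon)\big)^{(d-1)/p}$ |

In particular, on a loss that gradient descent minimizes at a linear rate, no method that uses $o(d^2)$ gradients can guarantee an error of smaller order than $\rho^3$.

**Related work.** The dynamics and convergence of the SAM update are analyzed in [1, 2, 25], among others. Wen, Ma and Li [28] distinguish the worst-case objective from its one-step surrogate. Carmon et al. [5] study the oracle complexity of minimizing a maximum of finitely many convex losses. Bogunovic et al. [4] treat a max-min objective over a ball, with noisy function values and in fixed dimension. Their lower bound hides a narrow feature within reach of the perturbation. We use that device, together with the classical bump construction [21], for the last row of the table.

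The middle row depends on the spiked tensor model [23]. Its detection threshold under full observation is studied in [20], and its behavior under low-degree polynomials in [15]. We use the moment calculation of these works. Lower bounds under memory constraints [7] and with bandit feedback [11] concern models in which each sample carries fresh noise. A noiseless oracle is different, because all answers come from one fixed tensor.

For matrices, non-adaptive sketches of the operator norm need $\Omega(n^2)$ measurements [17], while the power method uses $O(\log n)$ matrix-vector products [14]. The closest results to our tensor theorem are the adaptive lower bounds of Simchowitz, El Alaoui and Recht [26] and of Kacham and Woodruff [12]. They limit the factor by which knowledge of a spike can grow in one round, which yields roughly logarithmic bounds on the number of rounds. We need to show that, for tensors, such growth does not start at all.

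**Contributions.** We determine the dimension dependence of minimizing the exact SAM objective at all accuracies outside constant-factor windows around the transitions. The first and last rows of the table use standard arguments. The main contribution is the lower bound in the middle row. For it we prove that adaptivity saves at most a constant factor in detecting a spiked tensor, which to our knowledge was not known for any order $k\ge3$. We also obtain tight bounds for higher-order oracles, for measuring sharpness, and for approximating the operator norm of a tensor.

## 2 Problem Setup

**Model.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$ for that of a matrix. For a tensor $A$ of order $j$, $\|A\|_{\rm op}$ is the maximum of $\langle A,v_1\otimes\dots\otimes v_j\rangle$ over unit vectors $v_i$.

Fix $p\ge3$ and $d\ge2$. Let $\mathcal F_p$ be the class of $C^p$ functions $f:\mathbb R^d\to\mathbb R$ whose minimizer lies in the unit ball, and which satisfy everywhere
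$$
\tfrac12 I\preceq\nabla^2f\preceq 2I,\qquad \|\nabla^jf\|_{\rm op}\le1\quad(3\le j\le p).
$$
A query at any $x\in\mathbb R^d$ returns $f(x)$ and $\nabla f(x)$ exactly. Algorithms may be adaptive and randomized, and computation between queries is free.

**Optimization goal.** Given $0<\rho\le1/160$, define
$$
F(x)=\max_{\|\delta\|\le\rho}f(x+\delta).
$$
Since $f$ is convex, the maximum is attained at $\|\delta\|=\rho$. A point $x$ is *$\epsilon$-optimal* if $F(x)\le\min F+\epsilon$. Let $N^*(\epsilon)$ be the least $N$ such that some algorithm making at most $N$ queries returns an $\epsilon$-optimal point with probability at least $2/3$, for every $f\in\mathcal F_p$.

**Limits of low-order methods.** Expanding $f(x+\delta)$ to degree $k$ in $\delta$ leaves an error $O(\rho^{k+1})$. The choice $k=1$ gives the ascent step of SAM. The choice $k=2$ gives an eigenvalue problem, for which $O(\log d)$ Hessian-vector products achieve constant relative accuracy. This is far fewer than the $d$ gradients needed to read the Hessian. Reading the $k$-th derivative takes about $d^{k-1}$ gradients, and the question is whether any saving is possible when $k\ge3$.

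## 3 Algorithm and Theory

Algorithm 1 first minimizes $f$, and then minimizes a Taylor model of $F$.

> **Algorithm 1.** Input: radius $\rho$, accuracy $\epsilon$, degree $m\in\{2,\dots,p-1\}$.
>
> 1. From the origin, take $\lceil 8\log(1/\rho)\rceil$ gradient steps on $f$ with step size $1/2$, reaching $x$. If $\epsilon\ge6\rho^3$, return $x$. Otherwise set $h=2\rho$.
> 2. Take a smallest $h$-net of the sphere of radius $\rho$ around $x$. At each net point, estimate the degree-$m$ Taylor polynomial of $f$ by finite differences. Let $\hat f(z)$ be the value at $z$ of the polynomial at the net point nearest to $z$.
> 3. Replace $x$ by a point of the ball $B(x,h)$ that minimizes $\hat F(x')=\sup_{\|\delta\|=\rho}\hat f(x'+\delta)$ over that ball, to within $h^{m+1}$.
> 4. If $5h^{m+1}\le\epsilon$, return $x$. Otherwise halve $h$ and go to step 2.

In Theorems 1 and 2, the positive constants $c$, $C$ and $d_0$ depend only on $p$. The proofs of all three theorems in this section are in the supplementary material.

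### 3.1 Upper bound on the number of queries

**Theorem 1 (Upper Bound).** *Algorithm 1 gives the following bounds.*

1. *If $\epsilon\ge6\rho^3$, then $N^*(\epsilon)\le C\log(1/\rho)$.*
2. *If $3\le k<p$ and $\epsilon\ge C\rho^{k+1}$, then $N^*(\epsilon)\le Cd^{k-1}+C\log(1/\rho)$.*
3. *If $\epsilon\le\rho^p$, then $N^*(\epsilon)\le(C\rho^p/\epsilon)^{(d-1)/p}+C\log(1/\rho)$.*

These bounds count queries only. Step 3 involves maximizing a polynomial over a sphere, which is NP-hard in general [10].

### 3.2 Lower bound on the number of queries

**Theorem 2 (Lower Bound).** *Let $d\ge d_0$.*

1. *If $3\le k<p$ and $\epsilon\le c\rho^k$, then $N^*(\epsilon)\ge c\,d^{k-1}$.*
2. *If $\epsilon\le c\rho^p$, then $N^*(\epsilon)\ge(c\rho^p/\epsilon)^{(d-1)/p}$.*

For the first part, we place a random tensor in the $k$-th derivative of $f$. A known cubic term then makes the location of the minimizer of $F$ depend on the operator norm of that tensor.

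Let $u_1,\dots,u_k$ be independent uniform unit vectors in $\mathbb R^n$. Let $G\in(\mathbb R^n)^{\otimes k}$ be independent of them, with independent standard normal entries. Under the law $P_\theta$,
$$
Y=\theta\sqrt n\,S+G,\qquad S=u_1\otimes\dots\otimes u_k. \tag{1}
$$
The norm $\|G\|_{\rm op}$ has order $\sqrt n$, so the spike dominates the noise when $\theta$ is a large constant. A *linear measurement* returns $\langle A,Y\rangle$ for an arbitrary tensor $A$.

**Theorem 3 (Adaptive Measurements).** *For every $k\ge3$ and $\lambda>0$ there is $\alpha_0>0$ such that, as $n\to\infty$,*
$$
\sup\big|P_\lambda(\text{accept})-P_0(\text{accept})\big|\to0,
$$
*where the supremum is over all randomized tests that make at most $\alpha_0n^k$ adaptive linear measurements of $Y$.*

The idea of the proof is as follows. Suppose the measurements have captured a small fraction $\eta$ of $\|S\|^2$. They may then carry information of order $\lambda^2\eta n$ about $S$. If all of it could be used to aim later measurements, $\eta$ would grow geometrically, as it does in the power method. We show that, to first order, only information about a *single factor* $u_j$ helps in aiming. When $k\ge3$, that information has order at most $\lambda^6\eta^2n$, which is too little to sustain growth. This gives an exponential tail bound on the captured fraction. The tail bound in turn controls the acceptance probability at complex values of $\theta$, and analytic continuation carries indistinguishability from small $\theta$ to $\theta=\lambda$.

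## 4 Variations

In the first three paragraphs, $3\le k<p$ and $C\rho^{k+1}\le\epsilon\le c\rho^k$.

**Higher-order oracles.** Suppose a query returns all derivatives up to order $q$, where $1\le q\le k$. Then the complexity is $\Theta(d^{k-q})$, up to the same additive logarithm. For the upper bound, finite differences of order at most $k-q$ use $\binom{d+k-q}{k-q}$ points. For the lower bound, the hard loss (2) is affine in $Y$, so each query costs at most $\binom{d+q}{q}$ measurements. For the same reason, a Hessian-vector product oracle does not reduce the order $d^{k-1}$.

**Measuring sharpness.** Estimating $F(x)$ at a given $x$ to within $\epsilon$ also has complexity $\Theta(d^{k-1})$. One Taylor model at $x$ gives the upper bound, without any use of convexity. For the lower bound, (3) and (4) show that $F(0)$ differs by at least $14\xi b\ge14\epsilon$ between the two hard distributions. Finding an $\epsilon$-optimal perturbation has the same complexity, since one more query turns it into an estimate of $F(x)$.

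**General convex losses.** Keep the upper bounds on the derivatives, but replace strong convexity by convexity and a gradient bound of $6$ on $B(0,2)$. To minimize $F$ over the unit ball, use a Taylor model at $x$ to find $\delta$ with $f(x+\delta)\ge F(x)-\epsilon/2$. Then $\nabla f(x+\delta)$ is an $\epsilon/2$-subgradient of $F$, so projected subgradient descent needs $O(d^{k-1}/\epsilon^2)$ queries. Our hard instances belong to this class, so the exponent of $d$ is again optimal.

**Tensor norms and recovery.** Taking $\lambda$ large in Theorem 3 shows that approximating $\|Y\|_{\rm op}$ within any constant factor needs $\Omega(n^k)$ adaptive linear measurements.

For recovery of the spike, the dependence on $\lambda$ is polynomial. Let $c_1$ be the constant of Proposition 1 below, and let $1\le\lambda\le(c_1^2n)^{1/8}$. Any unit tensor $\hat S$ computed from at most $c_1^2n^k/\lambda^6-1$ measurements satisfies $\langle\hat S,S\rangle^2<c_1/\lambda^6$ with $P_\lambda$-probability tending to one. This follows by treating $\hat S$ as a final measurement in Proposition 1.

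## 5 Conclusion

We have shown that each further power of the radius in the accuracy of SAM, beyond the third, costs as many queries as reading a whole derivative tensor. The cause is that the saving offered by the power method has no counterpart for tensors of order three or more.

Two quantitative questions remain. We do not determine the complexity inside the windows $c\rho^k<\epsilon<C\rho^k$. Also, our value of $\alpha_0$ in Theorem 3 is exponentially small in a power of $\lambda$, and the true dependence may be polynomial.

# Supplementary Material

## A Proofs of the Optimization Bounds

### A.1 Proof of Theorem 1 (upper bound)

Let $x_f$ and $x_F$ minimize $f$ and $F$. As a maximum of $\frac12$-strongly convex functions, $F$ is $\frac12$-strongly convex. The Hessian bounds give
$$
f(x_f)+\tfrac14\big(\|x_F-x_f\|+\rho\big)^2\le F(x_F)\le F(x_f)\le f(x_f)+\rho^2,
$$
so $\|x_F-x_f\|\le\rho$. Each gradient step multiplies the distance to $x_f$ by at most $3/4$. Hence step 1 ends with $\|x-x_f\|\le\rho^2$ and $\|x-x_F\|\le2\rho$.

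*Part 1.* Let $\tilde f$ be the quadratic Taylor polynomial of $f$ at $x_f$, and let $\tilde F(x)=\max_{\|\delta\|\le\rho}\tilde f(x+\delta)$. The function $\tilde F$ is convex and symmetric about $x_f$, so it is minimized there. Therefore
$$
F(x_f)\le\tilde F(x_F)+\rho^3/6\le F(x_F)+(2\rho)^3/6+\rho^3/6 .
$$
Since $\|\nabla f\|\le4\rho$ on $B(x_f,2\rho)$, we also have $F(x)\le F(x_f)+4\rho^3$. The total error is less than $6\rho^3$.

*Parts 2 and 3.* To estimate the Taylor polynomial at $z$, query the points $z+t\nu$, where $\nu$ ranges over the nonnegative integer vectors with $\sum_i\nu_i\le m-1$. There are $\binom{d+m-1}{m-1}$ such points. As $t\to0$, forward differences of the gradients converge to the partial derivatives of orders $2,\dots,m$. The convergence is uniform over $\mathcal F_p$, because the derivatives of orders $3,\dots,m+1$ are bounded.

Suppose a round begins with $\|x-x_F\|\le h$. If $x'\in B(x,h)$ and $\|\delta\|=\rho$, then $x'+\delta$ is within $2h$ of a net point. The Taylor remainder is at most $(2h)^{m+1}/(m+1)!\le\frac43h^{m+1}$. For small enough $t$, it follows that $|\hat F-F|\le2h^{m+1}$ on $B(x,h)$.

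The new point is thus $5h^{m+1}$-optimal. By strong convexity, its squared distance from $x_F$ is at most $20h^{m+1}\le h^2/4$, where we used $h\le1/80$. So the supposition also holds in the next round.

For part 2, take $m=k$. One round suffices, and its net is a single point.

For part 3, take $m=p-1$. The net at scale $h$ has at most $(C\rho/h)^{d-1}$ points, each of which costs at most $C^{d-1}$ queries. The last scale is at least $\frac12(\epsilon/5)^{1/p}$. Summing the geometric series gives the bound. ∎

### A.2 Proof of Theorem 2 (lower bound)

Fix a smooth function $\chi$ of $\|z\|^2$ with values in $[0,1]$, equal to $1$ for $\|z\|\le1/2$ and to $0$ for $\|z\|\ge1$. The operator norms of its derivatives are bounded independently of $d$.

#### A.2.1 The polynomial regime

**Construction.** Let $n=\lfloor(d-1)/k\rfloor$. Write $z=(s,x_1,\dots,x_k,x')$, where $s\in\mathbb R$, each $x_j\in\mathbb R^n$, and $x'$ holds any remaining coordinates. For constants $\lambda\ge2k$ and $\kappa\le1$ chosen below, let $b=\kappa\rho^k$ and define
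$$
\begin{aligned}
R_Y(z)&=4s^3-3s+\frac{k^{k/2}}{\lambda\sqrt n}\langle Y,x_1\otimes\dots\otimes x_k\rangle,\\
f_Y(z)&=\tfrac12\|z\|^2+b\,\chi(z)\,R_Y(z/\rho).
\end{aligned}\tag{2}
$$
We draw $Y$ from (1) with $\theta=0$ or $\theta=\lambda$.

The Sudakov–Fernique inequality gives $\mathbb E\|G\|_{\rm op}\le k\sqrt n$, so by Gaussian concentration $\|G\|_{\rm op}\le2k\sqrt n$ with probability $1-o(1)$ (see [24]). We work on this event.

Then $\|Y\|_{\rm op}\le2\lambda\sqrt n$. Since $k\ge3$, the polynomial $\rho^kR_Y(z/\rho)$ and all its derivatives are bounded on the unit ball by a constant depending only on $k$. For $\kappa$ small in terms of $p$, the derivatives of orders $2,\dots,p$ of the second term of $f_Y$ therefore have operator norm at most $1/2$. Outside the unit ball, $\nabla f_Y(z)=z\ne0$. Hence $f_Y\in\mathcal F_p$.

**Rescaling.** Let $F$ be the objective associated with $f_Y$, and put $\Phi(w)=\big(F(bw/\rho)-\rho^2/2\big)/b$. With $\beta=b/\rho^2\le\kappa$, we have for $\|w\|\le1$
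$$
\Phi(w)=\max_{\|v\|=1}\big\{\langle w,v\rangle+R_Y(v+\beta w)\big\}+\tfrac\beta2\|w\|^2 .
$$
Define
$$
H_\theta(w)=\max_{\|v\|=1}\big\{\langle w,v\rangle+R_{\theta\sqrt nS}(v)\big\}.
$$
On the unit sphere $k^{k/2}\prod_j\|x_j\|\le1$, so the noise changes $R_Y$ there by at most $2k/\lambda$. Given any $\xi>0$, we can therefore take $\lambda$ large and $\kappa$ small, independently of $d$ and $\rho$, so that
$$
|\Phi(w)-H_\theta(w)|\le\xi\qquad\text{for }\|w\|\le1. \tag{3}
$$

**The two limiting problems.** On the unit sphere, $4s^3-3s$ attains its maximum value $1$ where $s=1$ or $s=-1/2$. Every direction is within $60^\circ$ of such a point. Thus $H_0(0)=1$ and $H_0(w)\ge1+\|w\|/2$.

Next let $e_1$ be the unit vector in the $s$-direction, and let $\phi(s)=4s^3-3s+(1-s^2)^{k/2}$. By the AM–GM inequality,
$$
H_\lambda(\omega e_1)=\max_{|s|\le1}\{\omega s+\phi(s)\}.
$$
Put $\phi^*=\max\phi=H_\lambda(0)$. Then $1<\phi(-1/2)\le\phi^*\le2$, whereas for $s\in[0,1]$,
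$$
\phi(s)\le4s^3-3s+1-s^2=1+s(s-1)(4s+3)\le1 .
$$
By continuity there is $s_0\in(-1,0)$ with $\phi\le(1+\phi^*)/2$ on $[s_0,1]$. Set $\omega=(\phi^*-1)/4$ and $\xi=\omega|s_0|/16$, which depend only on $k$. Considering $s\ge s_0$ and $s\le s_0$ separately gives
$$
H_\lambda(\omega e_1)\le\phi^*-16\xi,\qquad \phi^*\ge1+16\xi. \tag{4}
$$

**Reduction to detection.** Let $\epsilon\le\xi b=\xi\kappa\rho^k$. Let $\hat x$ be $\epsilon$-optimal, and put $\hat w=\rho\hat x/b$, so that $\Phi(\hat w)\le\min\Phi+\xi$.

- If $\theta=0$, the convex set $\{\Phi\le1+2\xi\}$ contains $0$ and $\hat w$. It does not meet the sphere $\|w\|=8\xi$, on which $\Phi\ge1+3\xi$. Hence $\|\hat w\|<8\xi$.
- If $\theta=\lambda$, then $\Phi\ge\phi^*-9\xi$ on the ball $\|w\|\le8\xi$, because $H_\lambda$ is $1$-Lipschitz. On the other hand, $\Phi(\omega e_1)\le\phi^*-15\xi$. Hence $\|\hat w\|>8\xi$.

An algorithm with success probability $2/3$ therefore gives a test with advantage at least $1/3-o(1)$. Since $f_Y$ is affine in $Y$, each query can be simulated by $d+1$ linear measurements. For large $d$, Theorem 3 gives $(d+1)N^*(\epsilon)>\alpha_0n^k$. This proves part 1.

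#### A.2.2 The exponential regime

Let $b=8\epsilon$ and $h=(b/\kappa)^{1/p}$, with $\kappa\le1$ small in terms of $p$. For small $c$ we have $h\le\rho/4$, and hence $b/\rho\le h$ and $b\le\rho^2/2$. For unit vectors $v$, define
$$
f_0(z)=\tfrac12\|z\|^2,\qquad f_v(z)=f_0(z)+b\,\chi\big((z-\rho v)/h\big).
$$
These functions belong to $\mathcal F_p$. Write $F_v$ for the objective associated with $f_v$.

A point $x$ that is $\epsilon$-optimal for $f_0$ has $\|x\|\le b/(8\rho)\le h/2$. It therefore satisfies
$$
F_v(x)\ge f_v(x+\rho v)\ge\rho^2/2+7b/8.
$$
Now let $x_v=-bv/(2\rho)$. For a unit vector $w$, the bump vanishes at $x_v+\rho w$ unless $\|w-v\|\le2h/\rho\le1/2$, in which case $\langle v,w\rangle\ge7/8$. Hence
$$
F_v(x_v)\le\frac{\rho^2}2+\frac{9b}{16}+\frac{b^2}{8\rho^2}\le\frac{\rho^2}2+\frac{5b}8 .
$$
The two bounds differ by $2\epsilon$, so no point is $\epsilon$-optimal for both $f_0$ and $f_v$.

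There are $M\ge(c\rho/h)^{d-1}$ vectors $v$ whose bumps have disjoint supports. For one of them, an $N$-query algorithm run on $f_0$ queries that support with probability at most $N/M$. If it does not, it behaves identically on $f_v$. Thus $2/3-N/M\le1/3$, and $N\ge M/3$. This proves part 2. ∎

## B Proof of Theorem 3 (adaptive measurements)

In this section $k\ge3$, and $C$ denotes constants that depend only on $k$.

### B.1 Preliminaries

It suffices to treat deterministic tests. By Gram–Schmidt, we may assume that the test makes exactly $N\le n^k$ measurements with orthonormal tensors $A_1,\dots,A_N$, where $A_t$ is a function of the earlier answers $y_{<t}$.

Write $u=(u_1,\dots,u_k)$. By rotational invariance of $G$, the conditional law of $y_t$ given $(u,y_{<t})$ is $\mathcal N(\theta\sqrt n\langle A_t,S\rangle,1)$. Let $\pi$ be the uniform law on the unit sphere and let $\gamma=\mathcal N(0,1)$. Under $P_0$, the pair $(u,y_{\le t})$ has law $\pi^k\otimes\gamma^t$.

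Define the *captured energy* and the likelihood ratio by
$$
V_t=\sum_{s\le t}\langle A_s,S\rangle^2\le1,\qquad
L_t^\theta=\exp\Big(\theta\sqrt n\sum_{s\le t}\langle A_s,S\rangle y_s-\tfrac12\theta^2nV_t\Big).
$$
Then $L_t^\theta$ is the density of $(u,y_{\le t})$ under $P_\theta$ relative to $P_0$. Note that $V_t$ depends only on $(u,y_{<t})$.

We write $D(\cdot\|\cdot)$ for relative entropy. We use the entropy inequality $\mathbb E_\nu g\le D(\nu\|\mu)+\log\mathbb E_\mu e^g$ and the following standard facts about $v\sim\pi$.

- **(S1)** For a unit vector $a$ and even $j$, $\mathbb E\langle a,v\rangle^j\le(j-1)!!\,n^{-j/2}$. Odd moments vanish. Hence $\mathbb Ee^{\langle a,v\rangle}\le e^{\|a\|^2/(2n)}$ for all $a$.
- **(S2)** For any square matrix $B$, $\operatorname{Var}(v^\top Bv)\le2\|B\|_F^2/n^2$.
- **(S3)** If $g$ is a function of $j\le k$ unit vectors and is $2$-Lipschitz in each, then $\mathbb E_\nu g\le\mathbb E_{\pi^j}g+C\sqrt{D(\nu\|\pi^j)/n}$ for every law $\nu$. This follows from concentration on the sphere [16] and the entropy inequality.

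**Lemma 1.** *If $0\preceq M\preceq\sigma I$ and $\nu$ is a law on the sphere, then*
$$
\mathbb E_\nu\,v^\top Mv\le\frac{2\operatorname{tr}M+4\sigma D(\nu\|\pi)}{n}.
$$

*Proof.* We may assume $\sigma>0$. For a standard Gaussian vector $g$, (S1) gives
$$
\mathbb E_\pi e^{n\,v^\top Mv/(4\sigma)}
=\mathbb E\,e^{\sqrt{n/(2\sigma)}\,\langle M^{1/2}g,v\rangle}
\le\det\Big(I-\frac M{2\sigma}\Big)^{-1/2}\le e^{\operatorname{tr}M/(2\sigma)}.
$$
Now apply the entropy inequality. ∎

The next lemma bounds relative entropy by the size of a posterior mean. It is related to Duncan's formula [8] and to the HWI inequality [22]. It allows the noise to be only approximately Gaussian, which we need because we will condition on a rare event.

**Lemma 2.** *Let $(Z,y)$ have law $Q$, with $y$ real, and let $\mu=\mu(Z)$ be bounded. If $H=\mathbb E\,D\big(Q_{y|Z}\,\|\,\mathcal N(\mu,1)\big)$ is finite, then*
$$
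D(Q_y\|\gamma)\le2H+2\,\mathbb E\big[(\mathbb E[\mu\mid y])^2\big].
$$

*Proof.* Finiteness of $H$ implies $\mathbb Ey^2<\infty$. By convexity, $D_0=D(Q_y\|\gamma)\le H+\mathbb E[\mu y-\mu^2/2]$ is finite.

Let $\psi=dQ_y/d\gamma$, and let $\tau$ be the nondecreasing map that sends $Q_y$ to $\gamma$. Talagrand's inequality [27] states that $\mathbb E(y-\tau(y))^2\le2D_0$.

Since $\tau(y)$ is standard normal, $\psi(y)e^{\mu\tau(y)-\mu^2/2}$ is a probability density relative to $\gamma$ for each fixed $\mu$. The expected relative entropy of $Q_{y|Z}$ with respect to this law equals $H-D_0+\mathbb E[\mu(y-\tau(y))]$, and it is nonnegative. Therefore
$$
D_0\le H+\mathbb E\big[\mathbb E[\mu\mid y]\,(y-\tau(y))\big]
\le H+\mathbb E\big[(\mathbb E[\mu\mid y])^2\big]+\tfrac12D_0 .
$$
Rearranging proves the lemma. ∎

### B.2 Laws of bounded density

In this subsection, $Q$ is any law of $(u,y)$, with $y\in\mathbb R^m$, whose density relative to $\pi^k\otimes\gamma^m$ is at most $e^{Kn}$.

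Let $X$ consist of $y$ and some of the factors other than $u_i$. Let $q_X$ be the marginal density of $X$, and put $\ell=\max\{0,\log(1/q_X)\}$. The conditional density of $u_i$ given $X$ is at most $e^{Kn}/q_X$, and $Q(\ell>t)\le e^{-t}$. Hence
$$
D(Q_{u_i|X}\|\pi)\le Kn+\ell,\qquad \mathbb E_Q\ell\le1,\qquad \mathbb E_Q\ell^2\le2. \tag{5}
$$

We first show that the posterior mean of $S$ is quadratically small, even when one factor is revealed. This step fails for matrices.

**Lemma 3.** *For every $j$, $\;\mathbb E_Q\big\|\mathbb E_Q[S\mid u_j,y]\big\|^2\le C(K^2+1/n)$.*

*Proof.* By symmetry take $j=1$. Let $X=(u_1,y)$ and $\Sigma_i=\mathbb E_Q[u_iu_i^\top\mid X]$. If $u$ and $u'$ are conditionally independent draws given $X$, then
$$
\|\mathbb E_Q[S\mid X]\|^2
=\mathbb E\Big[\prod_{i\ge2}\langle u_i,u_i'\rangle\,\Big|\,X\Big]
\le\tfrac12\sum_{i=2}^3\mathbb E\big[\langle u_i,u_i'\rangle^2\mid X\big]
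=\tfrac12\sum_{i=2}^3\|\Sigma_i\|_F^2 .
$$
Put $D_i=D(Q_{u_i|X}\|\pi)$. Lemma 1 with $M=\Sigma_i$ and $\sigma=\|\Sigma_i\|_F$ gives
$$
\|\Sigma_i\|_F^2\le\frac2n+\frac{4\|\Sigma_i\|_FD_i}{n}.
$$
Thus $\|\Sigma_i\|_F^2\le4/n+16D_i^2/n^2$, and (5) completes the proof. ∎

Next we show that information about single factors governs the energy that a low-rank projection can capture.

**Lemma 4.** *Let $\Pi=\Pi(y)$ be an orthogonal projection of rank at most $\alpha n^k$, and let $\mathcal I=\max_jD(Q_{u_j,y}\|\pi\otimes\gamma^m)$. Then*
$$
\mathbb E_Q\|\Pi S\|^2\le C\Big(\alpha+\frac{\mathcal I+1}{n}+K\sqrt\alpha+K^{3/2}\Big).
$$

*Proof.* Let $v_1,\dots,v_k\sim\pi$ be independent of each other and of $(u,y)$. Define
$$
W_j=\mathbb E\|\Pi(u_1\otimes\dots\otimes u_j\otimes v_{j+1}\otimes\dots\otimes v_k)\|^2,
$$
where $(u,y)\sim Q$. Then $W_0\le\alpha$, and $W_k$ is the quantity to be bounded.

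Fix $j\ge1$. Define the symmetric matrix $M=M(y,u_{<j})$ by
$$
w^\top Mw=\mathbb E_v\|\Pi(u_1\otimes\dots\otimes u_{j-1}\otimes w\otimes v_{j+1}\otimes\dots\otimes v_k)\|^2 .
$$
Let $\bar M(y)$ be its average over $u_{<j}\sim\pi^{j-1}$, and put $\Delta=M-\bar M$. Both $M$ and $\bar M$ lie between $0$ and $I$, so $\|\Delta\|_{\rm op}\le1$. Moreover,
$$
W_j=\mathbb E_Q\,u_j^\top Mu_j,\qquad \mathbb E_Q\operatorname{tr}M=nW_{j-1},\qquad \operatorname{tr}\bar M\le\alpha n .
$$

We claim that
$$
\mathbb E_Q\|\Delta\|_{\rm op}\le C(\sqrt\alpha+\sqrt K). \tag{6}
$$
To see this, fix $y$ and first let $u_{<j}\sim\pi^{j-1}$. Take $i<j$ and hold the other factors fixed. Then
$$
M_{ab}=(u_i\otimes e_a)^\top B\,(u_i\otimes e_b),
$$
where the $n^2\times n^2$ matrix $B$ is an average of compressions of $\Pi$. In particular $0\preceq B\preceq I$, and the mean of $\operatorname{tr}B$ over the other factors is at most $\alpha n^2$. By (S2),
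$$
\sum_{a,b}\operatorname{Var}_{u_i}(M_{ab})\le\frac{2\|B\|_F^2}{n^2}\le\frac{2\operatorname{tr}B}{n^2}.
$$
The Efron–Stein inequality now gives $\mathbb E_{\pi^{j-1}}\|\Delta\|_F^2\le2k\alpha$.

The function $\|\Delta\|_{\rm op}$ is at most $\|\Delta\|_F$ and is $2$-Lipschitz in each factor. Apply (S3) conditionally on $y$, and then use Jensen's inequality and $\mathbb E_QD(Q_{u_{<j}|y}\|\pi^{j-1})\le Kn$. This proves (6).

Let $\Delta_+$ be the positive part of $\Delta$, so that $M\preceq\bar M+\Delta_+$. Since $\Delta\preceq M$ and $M\succeq0$, we have $\operatorname{tr}\Delta_+\le\operatorname{tr}M$. Apply Lemma 1 to $\bar M$ conditionally on $y$, and to $\Delta_+$ conditionally on $(y,u_{<j})$. Together with (5), this gives
$$
W_j\le\Big(2\alpha+\frac{4\mathcal I}n\Big)+\Big(2W_{j-1}+4K\,\mathbb E_Q\|\Delta\|_{\rm op}+\frac4n\Big).
$$
Substitute (6) and iterate over $j=1,\dots,k$. ∎

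### B.3 A tail bound for the captured energy

**Proposition 1.** *There is $c_1\in(0,1]$, depending only on $k$, with the following property. Let $\Lambda\ge1$ and $|\theta|\le\Lambda$, and suppose that*
$$
\frac{\Lambda^2}{c_1n}\le\eta\le\frac{c_1}{\Lambda^6},\qquad N\le c_1\eta\,n^k .
$$
*Then $P_\theta(V_N\ge\eta)\le2Ne^{-c_1\eta n}$.*

*Proof.* Fix $t\le N$, and write $y=y_{<t}$ and $L=L_{t-1}^\theta$. It suffices to show that
$$
P_\theta(V_{t-1}<\eta\le V_t)\le2e^{-c_1\eta n}.
$$
Since $L^2=L_{t-1}^{2\theta}\,e^{\theta^2nV_{t-1}}$, we have
$$
P_\theta\big(V_{t-1}<\eta,\ L>e^{2\Lambda^2\eta n}\big)
\le e^{-2\Lambda^2\eta n}\,\mathbb E_0\big[L^2\mathbf 1\{V_{t-1}<\eta\}\big]\le e^{-\eta n}.
$$
It remains to bound the probability of
$$
\mathcal B=\big\{V_{t-1}<\eta\le V_t,\ L\le e^{2\Lambda^2\eta n}\big\},
$$
which is an event determined by $(u,y)$.

Suppose that $P_\theta(\mathcal B)>e^{-c_1\eta n}$. Following Marton's method [19], let $Q$ be the law of $(u,y)$ under $P_\theta$ conditioned on $\mathcal B$. Then $D(Q\|P_\theta)\le c_1\eta n$. Also, the density of $Q$ relative to $P_0$ is at most $e^{Kn}$, with $K=3\Lambda^2\eta$.

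We now bound the information about a single factor. Let $\mu_s=\theta\sqrt n\langle A_s,S\rangle$. The chain rule gives
$$
\begin{aligned}
D(Q\|P_\theta)&=D(Q_u\|\pi^k)+\sum_{s<t}\mathbb E_Q D\big(Q_{y_s|u,y_{<s}}\|\mathcal N(\mu_s,1)\big),\\
D(Q_{u_j,y}\|\pi\otimes\gamma^{t-1})&=D(Q_{u_j}\|\pi)+\sum_{s<t}\mathbb E_Q D\big(Q_{y_s|u_j,y_{<s}}\|\gamma\big).
\end{aligned}
$$
Apply Lemma 2 to each term of the last sum, conditionally on $(u_j,y_{<s})$ and with $Z=u$. We obtain
$$
\begin{aligned}
D(Q_{u_j,y}\|\pi\otimes\gamma^{t-1})
&\le2D(Q\|P_\theta)+2\sum_{s<t}\mathbb E_Q\big(\mathbb E_Q[\mu_s\mid u_j,y_{\le s}]\big)^2\\
&\le2D(Q\|P_\theta)+2\theta^2n\,\mathbb E_Q\sum_{s<t}\big\langle A_s,\mathbb E_Q[S\mid u_j,y]\big\rangle^2\\
&\le2c_1\eta n+C\Lambda^2(K^2n+1).
\end{aligned}
$$
The second line uses Jensen's inequality and the fact that $A_s$ is a function of $y$. The third uses the orthonormality of the $A_s$ and Lemma 3.

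Finally, apply Lemma 4 with $\alpha=c_1\eta$ to the projection onto the span of $A_1,\dots,A_t$, which is a function of $y$. Since $V_t\ge\eta$ under $Q$,
$$
\eta\le C\Big(c_1\eta+\Lambda^6\eta^2+\frac{\Lambda^2}{n}+\Lambda^2\eta\sqrt{c_1\eta}+\Lambda^3\eta^{3/2}\Big)\le5C\sqrt{c_1}\,\eta .
$$
The constant $C$ does not depend on $c_1$, so this is a contradiction when $c_1$ is small enough. ∎

### B.4 From captured energy to detection

Let $\varphi\in\{0,1\}$ be the output of the test. For complex $z$, define $a(z)=\mathbb E_0[\varphi L_N^z]$. This function is entire, and $a(\theta)=P_\theta(\text{accept})$ for real $\theta$. We must show that $a(\lambda)-a(0)\to0$. Put $\Lambda=\lambda+1$.

**Taylor coefficients.** Write $a(z)=\sum_ja_jz^j$. Viewing $\varphi$ as a function of the whole tensor, we have for real $\theta$
$$
a(\theta)=\mathbb E\big[\varphi(G)\,e^{\theta\sqrt n\langle S,G\rangle-\theta^2n/2}\big].
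$$
Hence $a_j=n^{j/2}\,\mathbb E[\varphi(G)\,\mathrm{He}_j(\langle S,G\rangle)]/j!$, where $\mathrm{He}_j$ is the $j$-th Hermite polynomial. For unit tensors $S$ and $S'$,
$$
\mathbb E_G\big[\mathrm{He}_j(\langle S,G\rangle)\,\mathrm{He}_j(\langle S',G\rangle)\big]=j!\,\langle S,S'\rangle^j.
$$
The Cauchy–Schwarz inequality in $G$ therefore gives $a_j^2\le n^jm_j^k/j!$, where $m_j=\mathbb E\langle v,v'\rangle^j$ for independent $v,v'\sim\pi$.

By (S1), $n^jm_j^2\le j!$ and $0\le m_j\le\min\{1,j/n\}^{j/2}$. Since $k\ge3$, we conclude that
$$
|a_j|\le\min\{1,j/n\}^{j/4}\qquad(j\ge1). \tag{7}
$$

Let $\delta=(2\Lambda)^{-4}$ and $J=\lfloor\delta n\rfloor$. Split $a=a_{\le J}+g$, where $a_{\le J}$ consists of the terms of degree at most $J$. For $j\le J$, (7) gives $|a_j|\Lambda^j\le2^{-j}$, and for each fixed $j\ge1$ the bound in (7) tends to zero. Thus, uniformly over tests,
$$
a_{\le J}(\lambda)-a(0)\to0,\qquad |a_{\le J}(z)|\le2\ \text{ for }|z|\le\Lambda. \tag{8}
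$$
It also follows from (7) that
$$
|g(z)|\le2^{-J}\ \text{ for }|z|\le1/2. \tag{9}
$$

**A bound near the real axis.** Define the constants
$$
\eta_1=\frac{c_1}{\Lambda^6},\qquad r=\frac{\sqrt{c_1\eta_1}}4,\qquad T=\lceil\lambda/r\rceil,\qquad \eta_0=\min\{\eta_1,\,2^{-T-1}\delta\},
$$
and set $\alpha_0=c_1\eta_0$. All of them depend only on $k$ and $\lambda$. Suppose that $N\le\alpha_0n^k$. For large $n$, Proposition 1 then applies to every $\eta\in[\eta_0,\eta_1]$.

Let $z=\theta+i\beta$ with $|z|\le\Lambda$ and $|\beta|\le4r$. Then $|L_N^z|=L_N^\theta\,e^{\beta^2nV_N/2}$. Since $V_N\le1$, we have $\beta^2V_N\le c_1\min\{V_N,\eta_1\}$. Therefore
$$
\begin{aligned}
|a(z)|&\le\mathbb E_\theta\,e^{c_1n\min\{V_N,\eta_1\}/2}\\
&\le e^{c_1\eta_0n/2}+\int_{\eta_0}^{\eta_1}\frac{c_1n}2\,e^{c_1\eta n/2}\cdot2Ne^{-c_1\eta n}\,d\eta\\
&\le e^{\eta_0n/2}+2N .
\end{aligned}
$$
By (8), for large $n$ we have $|g(z)|\le e^{\eta_0n}$ at all such $z$.

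**Continuation.** For $x\in[0,\lambda]$, let $\mathcal M(x,s)$ be the maximum of $e^{-\eta_0n}|g|$ on the disc of radius $s$ around $x$. Since $4r\le1$, we have just shown that $\mathcal M(x,4r)\le1$.

Hadamard's three-circles theorem [6] states that $\log\mathcal M(x,s)$ is convex in $\log s$. Hence, whenever $|x'-x|\le r$,
$$
\mathcal M(x',r)\le\mathcal M(x,2r)\le\sqrt{\mathcal M(x,r)\,\mathcal M(x,4r)}\le\sqrt{\mathcal M(x,r)} .
$$
By (9), $\mathcal M(0,r)\le2^{-J}$. Moving the center from $0$ to $\lambda$ in $T$ steps gives
$$
|g(\lambda)|\le\exp\big(\eta_0n-2^{-T}J\log2\big).
$$
This tends to zero, because $\eta_0\le2^{-T}\delta/2$ and $\log2>1/2$. Together with (8), it shows that $a(\lambda)-a(0)\to0$ uniformly over all tests with at most $\alpha_0n^k$ measurements. ∎
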